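\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Statement}[Theorem]{Statement}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf Learning without Concentration,\\ One Observation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mendelson's bound on the estimation error of least squares in a convex class that satisfies a small-ball condition.

The usual argument goes through a Lipschitz approximation of an indicator, the bounded differences inequality, symmetrization in expectation and contraction. Here all four are replaced by one elementary inequality for a single observation, applied $N$ times.

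The bound needs a correction: its original proof omits a hypothesis of the Gin\'e--Zinn lemma, and we show that the printed statement is false. The theorem proved here gives that statement, with its constants and a better probability estimate, under a weaker form of the omitted hypothesis.
\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this note is to simplify the analysis of Empirical Risk Minimization (ERM) carried out by Mendelson in \cite{Men}.

The setting is as follows. Let $X$ have law $\mu$, let $Y$ be a square-integrable target, and let $\cF\subset L_2(\mu)$ be closed and convex. Denote by $f^*$ the minimizer of $\E(f(X)-Y)^2$ in $\cF$. Given independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, write $P_N$ for the sample average, and let $\hat f$ be any minimizer of $P_N(f(X)-Y)^2$ in $\cF$. The question is how large $\|\hat f-f^*\|_{L_2}$ can be. As in \cite{Men}, all the suprema, infima and events that appear are taken to be measurable.

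Put $\xi=f^*(X)-Y$, $\xi_i=f^*(X_i)-Y_i$, and
$$
\cH=\cF-f^*,\qquad \cH_s=\{h\in\cH:\|h\|_{L_2}=s\}.
$$
Let $D$ be the unit ball of $L_2(\mu)$ and let $(\eps_i)$ be independent random signs, independent of the sample. The two complexity parameters of \cite{Men} are
\begin{align*}
\beta_N^*(\gamma)&=\inf\Bigl\{s>0:\ \E\sup_{h\in\cH\cap sD}\Bigl|\frac1{\sqrt N}\sum_{i=1}^N\eps_ih(X_i)\Bigr|\le\gamma s\sqrt N\Bigr\},\\
\alpha_N^*(\gamma,\delta)&=\inf\Bigl\{s>0:\ \Pr\bigl(\phi_N(s)\le\gamma s^2\sqrt N\bigr)\ge1-\delta\Bigr\},
\end{align*}
where $\inf\emptyset=\infty$ and
$$
\phi_N(s)=\sup_{h\in\cH\cap sD}\Bigl|\frac1{\sqrt N}\sum_{i=1}^N\eps_i\xi_ih(X_i)\Bigr|.
$$
Throughout, $\tau>0$ is fixed, and the {\it small-ball condition} is that
\begin{equation}\label{eq:sb}
Q:=\inf_{h\in\cF-\cF}\Pr\bigl(|h(X)|\ge2\tau\|h\|_{L_2}\bigr)>0.
\end{equation}
Theorem 3.1 of \cite{Men} makes the following assertion.

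\begin{Statement}\label{st:men}
If $0<\gamma<\tau^2Q/16$ and $0<\delta<1$, then with probability at least $1-\delta-\exp(-NQ^2/2)$,
$$
\|\hat f-f^*\|_{L_2}\le2\max\bigl\{\alpha_N^*(\gamma,\delta/4),\ \beta_N^*(\tau Q/16)\bigr\}.
$$
\end{Statement}

\subsection{Two difficulties with Statement \ref{st:men}}\label{sec:diff}

\subsubsection*{Why so many tools?}
The core of the known proof is a lower bound on $\inf_{h\in\cH_s}P_Nh^2$. In Koltchinskii and Mendelson \cite[Theorem 2.1]{KM} and in \cite[Theorem 5.4]{Men} it takes four steps (see also Tropp's widely used formulation \cite[Proposition 5.1]{Tropp}).
\begin{description}
\item{1.} The square is bounded below by a bounded Lipschitz function.
\item{2.} The bounded differences inequality compares the supremum of the resulting centred empirical process with its mean.
\item{3.} Symmetrization compares that mean with a Rademacher average.
\item{4.} The contraction inequality removes the Lipschitz function again.
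\end{description}
The last three steps invoke separate theorems, proved respectively by a martingale argument with Hoeffding's lemma, by a second sample, and by induction on the coordinates. The later approach of \cite{Men-scope} has a wider scope and gives a failure probability $2\exp(-cNQ)$, but it uses nets and Talagrand's concentration inequality.

\subsubsection*{The missing hypothesis}
The noise is handled in \cite{Men} by the Gin\'e--Zinn lemma for probabilities (\cite{GZ}; see \cite[Lemma 2.3.7]{VW}). In the present notation it says that
\begin{equation}\label{eq:GZ}
b(s)\cdot\Pr\Bigl(\sup_{h\in\cH_s}|P_N\xi h-\E\xi h|>4\gamma s^2\Bigr)\le2\Pr\bigl(\phi_N(s)>\gamma s^2\sqrt N\bigr),
\end{equation}
where $b(s)=\inf_{h\in\cH_s}\Pr(|P_N\xi h-\E\xi h|<2\gamma s^2)$. It is used at $s=\alpha_N^*(\gamma,\delta/4)$ to pass from probability $\delta/4$ to probability $\delta$. This presupposes that $b(s)\ge1/2$, which is neither assumed nor verified.

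The gap cannot be closed: {\it Statement \ref{st:men} is false as printed}, even for a class of constant functions (Section \ref{sec:counter}). We therefore prove a corrected version, Theorem \ref{thm:main}. It applies to every problem covered by Statement \ref{st:men}, and implies that statement whenever the original proof is valid.

\section{Towards a direct argument}

\subsection{Bypassing the centred process}
For a class $V$, the quantity to be bounded and the quantity we control are both infima of sums:
$$
\inf_{v\in V}\sum_{i=1}^N\tfrac12v^2(X_i)\qquad\mbox{and}\qquad\inf_{v\in V}\sum_{i=1}^N2\eps_iv(X_i).
$$
We turn the second into the first one summand at a time. Let $g$ nearly minimize the sum of the other $N-1$ summands. It does not depend on the current observation $x$, so the small-ball condition for this one function says that $|g(x)|$ is large with probability at least $Q$. In that case every competitor $v$ either is large at $x$, which is recorded by the square, or differs from $g$ at $x$, which is recorded by the random sign. Thus each replacement gains a multiple of $Q$, by the triangle inequality.

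The ingredients have precedents. Replacing summands one by one is Lindeberg's method. Potentials that join the observed past to a Rademacher future are the relaxations of Rakhlin, Shamir and Sridharan \cite{RSS}. The identity \eqref{eq:B} below is also the first line of the usual proof of contraction (cf.\ \cite{LT}). Squares are set against Rademacher sums in the offset complexity of Liang, Rakhlin and Sridharan \cite{LRS}, though for unbounded classes the lower bound on the quadratic process is an input there. The contribution of this note is Lemma \ref{lem:one} and its use in place of steps 1--4.

\subsection{A third parameter}
Random signs erase any drift in $P_N\xi h$. If the noise is very skewed, the median of $P_N\xi h$ may lie far below its mean, and a quantile of $\phi_N$ need not detect this. The next parameter does.

\begin{Definition}\label{def:m}
For $\gamma>0$, set
$$
m_N^*(\gamma)=\inf\Bigl\{s>0:\ \Pr\bigl(P_N\xi h\ge-2\gamma s^2\bigr)\ge\tfrac12\ \mbox{ for each }h\in\cH_s\Bigr\}.
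$$
\end{Definition}

This is a condition on one function at a time, at confidence $1/2$. It involves neither $\delta$ nor the supremum of a random process. The need for such a condition in symmetrization is classical, and a variance term that serves this purpose appears in Mendelson's sequel \cite{Men-general}.

\section{The main result}\label{sec:main}

\begin{Theorem}\label{thm:main}
Let $\cF\subset L_2(\mu)$ be a closed, convex class that satisfies \eqref{eq:sb}, and let $Y\in L_2$. If $0<\gamma\le\tau^2Q/16$ and $0<\delta<1$, then with probability at least $1-\delta-\exp(-NQ/2)$,
$$
\|\hat f-f^*\|_{L_2}\le\max\bigl\{\alpha_N^*(\gamma,\delta/4),\ \beta_N^*(\tau Q/16),\ m_N^*(\gamma)\bigr\}.
$$
\end{Theorem}

The entire proof is in Section \ref{sec:proof}. The only results it quotes are Fubini's theorem and the inequalities of Jensen and Markov.

Since $Q\ge Q^2$, Theorem \ref{thm:main} contains Statement \ref{st:men} whenever
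\begin{equation}\label{eq:dominated}
m_N^*(\gamma)\le2\max\bigl\{\alpha_N^*(\gamma,\delta/4),\ \beta_N^*(\tau Q/16)\bigr\}.
\end{equation}
This asks for less than the original proof does. Indeed, $\E\xi h\ge0$ for $h\in\cH$, because $t\mapsto\E(\xi+th)^2$ is minimized on $[0,1]$ at $0$. Hence the omitted hypothesis $b(s)\ge1/2$ implies $m_N^*(\gamma)\le s$, and at $s=\alpha_N^*(\gamma,\delta/4)$ this gives \eqref{eq:dominated}.

When $\delta\le1/2$, even the conclusion drawn from \eqref{eq:GZ} in \cite{Men} implies \eqref{eq:dominated}, however that conclusion is obtained. For if the supremum in \eqref{eq:GZ} is at most $4\gamma s^2$ with probability at least $1/2$, then on that event $P_N\xi h=2P_N\xi(h/2)\ge-2\gamma(2s)^2$ for all $h\in\cH_{2s}$, and so $m_N^*(\gamma)\le2s$.

\subsection{Is the third parameter needed?}\label{sec:counter}

Let $\cF$ consist of all constant functions and take $\tau=1/2$, so that $Q=1$. Fix $0<\gamma<1/64$, $0<\delta\le1/2$ and $N>32/(\gamma^2\delta)$. Let $X$ be $\{0,1\}$-valued with mean $p=\delta/(8N)$, and put $Y=1-X/p$. Then $\E Y=0$, so $f^*=0$ and $\xi=-Y$.

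With probability at least $1-\delta/8$ all the $Y_i$ equal $1$, and on that event
$$
\|\hat f-f^*\|_{L_2}=1\qquad\mbox{and}\qquad\phi_N(s)=\frac{s}{\sqrt N}\Bigl|\sum_{i=1}^N\eps_i\Bigr|.
$$
By Chebyshev's inequality, $\Pr(\phi_N(s)>\gamma s^2\sqrt N)\le\delta/8+1/(\gamma^2s^2N)$. Therefore
$$
\alpha_N^*(\gamma,\delta/4)\le\frac1\gamma\sqrt{\frac8{\delta N}}<\frac12.
$$
Also, $\beta_N^*(1/32)=0$, since $\E|N^{-1/2}\sum_i\eps_i|\le1\le\sqrt N/32$. Statement \ref{st:men} thus asserts that the error is smaller than $1$ with probability at least $1/2-e^{-N/2}$, whereas that probability is at most $1/16$.

Letting $N$ grow shows that no constant can replace the factor $2$. In this example $m_N^*(\gamma)=1/(2\gamma)$, which for fixed $\gamma$ is the true order of the error.

\section{Some examples}\label{sec:examples}

The noise in the counterexample is extreme. In ordinary situations the third parameter costs little or nothing.

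\begin{Lemma}\label{lem:examples}
Let $\gamma>0$ and $0<\delta<1$.
\begin{description}
\item{1.} If $\xi$ is symmetric conditionally on $X$, then $m_N^*(\gamma)=0$.
\item{2.} If $\|\xi h\|_{L_2}\le\sigma\|h\|_{L_2}$ for every $h\in\cH$, then $m_N^*(\gamma)\le\sigma/(2\gamma\sqrt N)$.
\item{3.} If $\E(\xi h)^4\le\frac{N}{2\delta}\bigl(\E(\xi h)^2\bigr)^2<\infty$ for every $h\in\cH$, then $m_N^*(\gamma)\le2\alpha_N^*(\gamma,\delta/4)$.
\end{description}
\end{Lemma}

The lemma is proved in Section \ref{sec:add} and is not used for Theorem \ref{thm:main}. Its second part applies with $\sigma=\|\xi\|_{L_2}$ to any noise that is independent of $X$, and gives a one-dimensional rate regardless of the class.

\begin{Corollary}
Under either the first or the third condition of Lemma \ref{lem:examples}, Statement \ref{st:men} holds as printed, and $\exp(-NQ^2/2)$ may be replaced by $\exp(-NQ/2)$.
\end{Corollary}

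The threshold $N/(2\delta)$ is sharp up to a factor of $16$: in Section \ref{sec:counter},
$$
\frac{\E\xi^4}{(\E\xi^2)^2}=\frac1p+\frac1{1-p}-3\le\frac{8N}{\delta}.
$$

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $V\subset L_2(\mu)$ be a nonempty class for which
\begin{equation}\label{eq:V}
\Pr(|v(X)|\ge2)\ge Q\quad\mbox{for every }v\in V.
\end{equation}
The quadratic term is handled by the following estimate.

\begin{Theorem}\label{thm:quad}
If $R=\E\sup_{v\in V}|\sum_{i=1}^N\eps_iv(X_i)|$ is finite, then
$$
\E\exp\Bigl(-\inf_{v\in V}\frac12\sum_{i=1}^Nv^2(X_i)\Bigr)\le\exp\Bigl(2R-\frac34NQ\Bigr).
$$
\end{Theorem}

We first treat one observation. Let $\eps$ be a random sign, independent of $X$.

\begin{Lemma}\label{lem:one}
For every function $a:V\to\R$ that is bounded from below,
$$
\E\exp\Bigl(-\inf_{v\in V}\bigl[a(v)+\tfrac12v^2(X)\bigr]\Bigr)\le\exp\Bigl(-\E\inf_{v\in V}\bigl[a(v)+2\eps v(X)\bigr]-\tfrac34Q\Bigr).
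$$
\end{Lemma}

\proof
Subtracting a constant, assume that $\inf a=0$, and fix $g\in V$ with $a(g)\le1/5$. Set $A(x)=\inf_v[a(v)+\frac12v^2(x)]\ge0$. Writing out the two values of $\eps$,
\begin{equation}\label{eq:B}
B(x):=-\E_\eps\inf_v\bigl[a(v)+2\eps v(x)\bigr]=\sup_{v,w\in V}\Bigl[|v(x)-w(x)|-\frac{a(v)+a(w)}2\Bigr].
\end{equation}
The choice $w=v$ shows that $B\ge0$. The choice $w=g$ and the inequality $\frac12u^2\ge|u|-\frac12$ show that for every $v$,
$$
a(v)+\tfrac12v^2(x)+B(x)\ge|v(x)|+|v(x)-g(x)|-\tfrac12-\tfrac1{10}\ge|g(x)|-\tfrac35.
$$
Hence, by \eqref{eq:V}, $A(X)+B(X)\ge7/5>\log4$ with probability at least $Q$. Since $t\mapsto e^{-t}$ is $1$-Lipschitz and at most $1$ on $[0,\infty)$,
$$
\E e^{-A}\le\E e^{-(A+B)}+\E B\le1-\tfrac34Q+\E B\le\exp\bigl(\E B-\tfrac34Q\bigr).
$$
\endproof

\noindent{\bf Proof of Theorem \ref{thm:quad}.}
Let $\E_k$ denote integration in $(X_k,\eps_k)$, and $\E_{>k}$ integration in $(X_i,\eps_i)_{i>k}$. For $0\le k\le N$, put
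$$
S_k=\inf_{v\in V}\Bigl[\frac12\sum_{i\le k}v^2(X_i)+2\sum_{i>k}\eps_iv(X_i)\Bigr],\qquad M_k=\E_{>k}S_k.
$$
By Jensen's inequality, $\E\sup_v|\sum_{i>k}\eps_iv(X_i)|\le R$. Thus $S_k$ is integrable, and
$$
a(v)=\frac12\sum_{i<k}v^2(X_i)+2\sum_{i>k}\eps_iv(X_i)
$$
is almost surely bounded from below. For $k\ge1$, Lemma \ref{lem:one} applied to this $a$ reads
$$
\E_k\exp(\E_kS_{k-1}-S_k)\le e^{-3Q/4}.
$$
Apply $\E_{>k}$ and move it into the exponent by Jensen's inequality. The result is $\E_k\exp(M_{k-1}-M_k)\le e^{-3Q/4}$. As $M_{k-1}$ depends only on $X_1,\dots,X_{k-1}$,
$$
\E e^{-M_k}\le e^{-3Q/4}\,\E e^{-M_{k-1}}.
$$
Iterating proves the claim, because $M_N=S_N$ and $M_0\ge-2R$.
\endproof

The remainder follows the plan of \cite{Men}: pass to a sphere and treat the quadratic and multiplier terms separately. For the latter we write out the classical two-sample argument behind \eqref{eq:GZ}.

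\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Assume that the maximum in the theorem is finite, and fix a larger number $s$. It suffices to show that
\begin{equation}\label{eq:goal}
\Pr(\|\hat f-f^*\|_{L_2}\ge s)\le\delta+e^{-NQ/2},
\end{equation}
and then to let $s$ decrease to the maximum.

By convexity, for $0<r\le s$ the map $h\mapsto(r/s)h$ sends $\cH\cap sD$ into $\cH\cap rD$ and $\cH_s$ into $\cH_r$. So each of the conditions defining $\alpha_N^*$, $\beta_N^*$ and $m_N^*$ passes from $r$ to $s$, and all three hold at $s$.

Suppose that $\|\hat f-f^*\|_{L_2}\ge s$. Then $\hat f=f^*+t_0h$ for some $h\in\cH_s$ and $t_0\ge1$; in particular, we may assume that $\cH_s\ne\emptyset$. The convex function $t\mapsto P_N(\xi+th)^2$ is minimized on $[0,t_0]$ at $t_0$, so its derivative at $1$ is nonpositive:
$$
P_Nh^2+P_N\xi h\le0.
$$
Since $4\gamma\le\tau^2Q/4$, at least one of the following events occurs:
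$$
{\cal A}=\Bigl\{\inf_{h\in\cH_s}P_Nh^2\le\frac{\tau^2Qs^2}4\Bigr\},\qquad{\cal B}=\Bigl\{\inf_{h\in\cH_s}P_N\xi h<-4\gamma s^2\Bigr\}.
$$

The class $V=\{h/(\tau s):h\in\cH_s\}$ satisfies \eqref{eq:V}, and $R\le NQ/16$ by the condition defining $\beta_N^*$. On ${\cal A}$ one has $\inf_v\frac12\sum_iv^2(X_i)\le NQ/8$. By Markov's inequality and Theorem \ref{thm:quad},
$$
\Pr({\cal A})\le\exp\Bigl(\frac{NQ}8+\frac{NQ}8-\frac{3NQ}4\Bigr)=e^{-NQ/2}.
$$

Next, let primes refer to an independent copy of the sample. For each sample in ${\cal B}$ there is some $h\in\cH_s$ with $P_N\xi h<-4\gamma s^2$. By the condition defining $m_N^*$, this $h$ satisfies $P_N'\xi h\ge-2\gamma s^2$ with probability at least $1/2$ over the copy. By Fubini's theorem,
$$
\tfrac12\Pr({\cal B})\le\Pr\Bigl(\sup_{h\in\cH_s}\frac1N\sum_{i=1}^N\bigl(\xi_i'h(X_i')-\xi_ih(X_i)\bigr)>2\gamma s^2\Bigr).
$$
Exchanging $(X_i,Y_i)$ with $(X_i',Y_i')$ reverses the sign of the $i$-th summand. So the summands may be multiplied by $\eps_i$ without changing the last probability, and the supremum is then at most $(\phi_N'(s)+\phi_N(s))/\sqrt N$. By the condition defining $\alpha_N^*$,
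$$
\Pr({\cal B})\le4\Pr\bigl(\phi_N(s)>\gamma s^2\sqrt N\bigr)\le\delta,
$$
and \eqref{eq:goal} follows.
\endproof

\section{Additional proofs}\label{sec:add}

\noindent{\bf Proof of Lemma \ref{lem:examples}.}
In the first case $P_N\xi h$ is symmetric, so it is nonnegative with probability at least $1/2$.

For the other two we use Cantelli's inequality in the form $\Pr(U\ge\E U-\sqrt{{\rm Var}\,U})\ge1/2$. Since $\E\xi h\ge0$, it gives
\begin{equation}\label{eq:cantelli}
\Pr\bigl(P_N\xi h\ge-\|\xi h\|_{L_2}/\sqrt N\bigr)\ge\tfrac12\qquad\mbox{for every }h\in\cH.
\end{equation}
The second claim follows, as $\sigma s/\sqrt N\le2\gamma s^2$ when $s\ge\sigma/(2\gamma\sqrt N)$.

For the third, let $s>\alpha_N^*(\gamma,\delta/4)$, $h\in\cH_{2s}$ and $w=\|\xi h\|_{L_2}$. By \eqref{eq:cantelli} it suffices to show that $w/\sqrt N\le2\gamma(2s)^2$, and we may assume that $w>0$. The variable $Z=N^{-1/2}\sum_i\eps_i\xi_ih(X_i)$ satisfies
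$$
\E Z^2=w^2,\qquad\E Z^4\le3w^4+\frac{\E(\xi h)^4}{N}\le\frac{7w^4}{2\delta}.
$$
The Paley--Zygmund inequality states that $\Pr(U>\theta\,\E U)\ge(1-\theta)^2(\E U)^2/\E U^2$ for $U\ge0$ and $0<\theta<1$. With $U=Z^2$ and $\theta=1/16$,
$$
\Pr(|Z|>w/4)\ge\Bigl(\frac{15}{16}\Bigr)^2\frac{2\delta}7=\frac{225}{896}\,\delta>\frac\delta4.
$$
On the other hand, $h/2\in\cH_s$, so $|Z|\le2\phi_N(s)$ and $\Pr(|Z|>2\gamma s^2\sqrt N)\le\delta/4$. Therefore $w/4<2\gamma s^2\sqrt N$, as required.
\endproof

\section{Concluding remarks}

The proof of Theorem \ref{thm:main} uses $\alpha_N^*$ and $m_N^*$ only to bound $\Pr({\cal B})$. If one has a direct estimate on the centred multiplier process, neither is needed. That is, for $\gamma\le\tau^2Q/16$, inequality \eqref{eq:goal} holds at any $s>\beta_N^*(\tau Q/16)$ for which $\sup_{h\in\cH_s}(\E\xi h-P_N\xi h)\le4\gamma s^2$ with probability at least $1-\delta$.

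\medskip
Lemma \ref{lem:one} uses very little about the square. Let $\ell\ge0$ be a measurable function with $\ell(u)+|u-w|\ge\theta$ for all $u\in\R$ and $|w|\ge2$. The same proof, with $a(g)$ tending to $0$, works with $\ell(v(X))$ in place of $\frac12v^2(X)$ and $1-e^{-\theta}$ in place of $3/4$. No continuity is required, so $\ell$ may be the indicator of $\{|u|\ge1\}$, with $\theta=1$. As $1-1/e>5/8$, the argument of Section \ref{sec:proof} then gives a counting estimate of the kind in \cite[Theorem 5.4]{Men}: if \eqref{eq:V} holds and $R\le NQ/16$, then with probability at least $1-e^{-NQ/4}$, every $v\in V$ satisfies $|v(X_i)|\ge1$ for more than $NQ/4$ indices.

\end{document}
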